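# Sharp Limits of Editing-Rate Design for Phylogeny Inference from Single-Cell Lineage Tracing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang, Khodaverdian and Yosef proved that $O(\log n/\ell^2)$ CRISPR-Cas9 recording sites, edited at a constant rate, suffice to reconstruct a lineage tree with $n$ leaves and minimum edge length $\ell$. They suggested that increasing or site-specific rates might do better. We determine how much better. Let the rate of each site be a guide affinity times a common schedule, where the affinities span a factor of at most $A$ and the schedule a factor of at most $R$. Assume a fixed distribution on $m\ge2$ indels, no missing data, $\ell\log n\to0$, $R\to\infty$ and $\ell\log\min(A,R)\to0$. Then the number of sites that the best design needs, in the worst case over trees, is asymptotic to

$$\frac{4\log n}{\ell^2\left[(m-1)\log\min(A,R)+m\log^2\min(R,1/\ell)\right]}.$$

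A polynomial-time algorithm succeeds above this threshold, and every algorithm fails below it. Each of the two suggested modifications, used alone, saves at most a constant factor. In contrast, a single *decaying* rate shared by all sites saves a factor of order $\log^2(1/\ell)$.

## Introduction

In CRISPR-Cas9 lineage tracing, recording sites acquire heritable and irreversible indels while a population of cells grows. The tree of cell divisions is then inferred from the indels in the sampled cells. Sites are difficult to add, but editing rates can be tuned through the affinity of the guide RNAs and the activity of Cas9. It is therefore natural to ask how many sites can be saved by choosing the rates well.

Wang et al. [1] gave the first guarantees for exact reconstruction in this setting. With a constant rate, $O(\log n/\ell^2)$ sites suffice. This improves to $O(\log n/\ell)$ if all edges have length $O(\sqrt\ell)$ and the rate is small enough. An et al. [2] later proved guarantees for Neighbor-Joining in line with those for classical substitution models, and treated unknown parameters. In their discussion, Wang et al. propose two ways to improve on a constant rate: raise it gradually, or give different sites different known rates. Sugino et al. [3] had proposed adjustable rates to offset the depletion of unedited sites, and Feng et al. [4] point to the value of a broad spectrum of cut rates. We know of no earlier result that bounds what all such designs can achieve.

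For classical finite-state models, lower bounds of order $1/\ell^2$ were obtained from the Hellinger distance by Steel and Székely [5], and we follow that approach. Closest in spirit is the work of Fischer and Steel [6]. They optimize a constant rate for one four-leaf tree and find that the required number of sites is governed by the *ratio* of terminal to internal branch length. In lineage tracing the experimenter can alter such ratios by varying the rate over time, but one design must serve every depth at once.

In this paper we solve that design problem to first order. The mechanism can be seen from a rough calculation. Suppose a site has a small probability $\Delta$ of being edited on a short edge, and a small probability $H$ of being edited later on a given lineage. The edge produces true shared indels with probability about $\Delta$. Homoplasy produces false ones with probability about $qH^2$, where $q$ is the collision probability. When homoplasy dominates, the information per site is of order $(\Delta/H)^2/q$. A rate proportional to $e^{-\beta t}$ keeps $\Delta/H$ at about $\beta\ell$ or more at every depth, and $\beta$ can be almost $\log(1/\ell)$ before late edges run out of edits.

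There is a second mechanism. An exponentially increasing schedule, combined with widely spread affinities, makes different sites record different periods. We prove that the best combination of these two mechanisms is asymptotically optimal among all schedules and affinities.

| Parameter | Description |
|---|---|
| $n,\ k,\ \ell$ | Number of leaves, number of characters (sites), minimum edge length |
| $m,\ q_j,\ q$ | Number of indels, their probabilities, and $q=\sum_jq_j^2$ |
| $g_i,\ f$ | Affinity of character $i$, and the common schedule |
| $A,\ R$ | Permitted ranges of the affinities and of the schedule |
| $L_1,\ L_2$ | $\log\min(A,R)$ and $\log\min(R,1/\ell)$ |
| $\Gamma$ | $(m-1)L_1+mL_2^2$ |

Table 1: Notation. Logarithms are natural.

## Problem Setup and Model Assumptions

### Generative Process

The model is that of [1], except that rates may vary. The unknown tree $\mathcal T$ is rooted and binary. It has $n$ labelled leaves, all at depth 1, and every edge has length at least $\ell$. The goal is to recover its rooted topology from the states at the leaves.

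The $k$ characters evolve independently and have state 0 at the root. While character $i$ is in state 0, it mutates at depth $t$ with rate

$$\lambda_i(t)=g_if(t).$$

It then takes state $j\in\{1,\dots,m\}$ with probability $q_j>0$ and never changes again. We write $\chi_i(u)$ for its state at node $u$. There is no missing data.

### Additional Definitions

**Definition 1 (Design).** A design consists of affinities $g_1,\dots,g_k>0$ and an integrable schedule $f:[0,1]\to(0,\infty)$. For $A,R\in[1,\infty]$, the class $\mathcal D(A,R)$ contains the designs with $\max g_i/\min g_i\le A$ and $\sup f/\inf f\le R$. We write $F(t)=\int_0^tf$.

Except in Theorem 1, we work in the following regime. The distribution $(q_j)$ is fixed, with $m\ge2$. The parameters $\ell,A,R$ may depend on $n$, and

$$n\to\infty,\qquad \ell\log n\to0 .$$

**Definition 2 (Threshold).** We say that $k$ characters *suffice* for a class if some design in it with at most $k$ characters, together with some algorithm, recovers $\mathcal T$ with probability $1-o(1)$, uniformly in $\mathcal T$. They *fail* if, for every such design and every algorithm, some $\mathcal T$ is recovered with probability $o(1)$. Algorithms may know the design, $\ell$ and $(q_j)$. The class has *threshold* $k^*$ if, for every fixed $\varepsilon>0$, $(1+\varepsilon)k^*$ characters suffice and $(1-\varepsilon)k^*$ fail.

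As in [1], $(a,b|c)$ denotes a triplet of leaves with outgroup $c$. In the proofs, $\eta\le1/20$ is a small positive constant, and $n$ is taken large after $\eta$ is fixed. Implied constants may depend on $(q_j)$, and those in $O_\eta(\cdot)$ also on $\eta$.

## Summary of Results

The main result combines an upper bound (Theorem 2) with a matching lower bound (Theorem 3). All our upper bounds are attained in time polynomial in $n$ and $k$.

**Corollary 1.** *Suppose $R\to\infty$ and $\ell L_1\to0$. Then $\mathcal D(A,R)$ has threshold*

$$k^*=\frac{4\log n}{\ell^2\,[(m-1)L_1+mL_2^2]}.$$

*If also $L_1\to\infty$, the subclass with nondecreasing schedules has threshold $4\log n/((m-1)L_1\ell^2)$.*

The threshold depends on the indel distribution only through $m$. A special case requires no differences between sites.

**Corollary 2.** *Designs in which all characters share one rate function have threshold*

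$$\frac{4\log n}{m\,\ell^2\log^2(1/\ell)},$$

*and exponentially decaying rates attain it.*

Theorem 1 gives a finite-sample version of this improvement for the unmodified Threshold Algorithm of [1]. Next we consider the two proposals of [1] separately.

**Corollary 3.** *For every fixed $\varepsilon>0$:*

1. *With arbitrary site-specific rates that are constant in time, $(1-\varepsilon)\dfrac{\log n}{m\ell^2}$ characters fail.*
2. *With an arbitrary nondecreasing rate shared by all sites, $(1-\varepsilon)\dfrac{4\log n}{9m\ell^2}$ characters fail.*
3. *With the single constant rate $\lambda=2$, $(1+\varepsilon)\dfrac{4e^2}{27}\cdot\dfrac{\log n}{(m-9/8)\ell^2}$ characters suffice.*

Since $4e^2/27<1.095$, mixing constant rates saves less than a tenth of the characters when $m$ is large. Finally, we determine when rate design can replace the upper bound on edge lengths assumed in [1].

**Corollary 4.** *$O(\log n/\ell)$ characters suffice for $\mathcal D(A,R)$ if and only if $\min(A,R)\ge e^{\Omega(1/\ell)}$. No design succeeds with $o(\log n/\ell)$ characters.*

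## Reconstruction with a Decaying Rate

### The Law of a Triplet

Fix one character and a triplet $(a,b|c)$. Let $LCA(a,b,c)$ have depth $d$ and let $LCA(a,b)$ have depth $d'\ge d+\ell$. Let $S$ be the probability that the character is unmutated at $LCA(a,b,c)$, and write $P',E'$ for probability and expectation given this event.

Under this conditioning, let $\theta$ be the probability that a given lineage mutates in $[d,d']$, and $p$ the probability that it mutates in $[d,1]$. Define $p'$ by $1-p=(1-\theta)(1-p')$. Regard $\mathbf q=(0,q_1,\dots,q_m)$ and $\mathbf e=(1,0,\dots,0)$ as column vectors indexed by states.

**Lemma 1.** *Under $P'$, each of the three leaves has law $\pi=(1-p)\mathbf e+p\mathbf q$. The state $\chi(c)$ is independent of $(\chi(a),\chi(b))$, and this pair has law*

$$M=\pi\pi^T+\theta\,(\operatorname{diag}\mathbf q-\mathbf q\mathbf q^T)+\theta(1-p)(1-p')(\mathbf q-\mathbf e)(\mathbf q-\mathbf e)^T.\tag{1}$$

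**Proof:** The marginal laws and the independence follow from the Markov property. Let $\pi'=(1-p')\mathbf e+p'\mathbf q$. Conditioning on the state at depth $d'$ gives

$$M=\theta\operatorname{diag}\mathbf q+(1-\theta)\pi'\pi'^T,\qquad \pi=\theta\mathbf q+(1-\theta)\pi'.$$

Now use $\theta\mathbf q\mathbf q^T+(1-\theta)\pi'\pi'^T-\pi\pi^T=\theta(1-\theta)(\mathbf q-\pi')(\mathbf q-\pi')^T$ and $\mathbf q-\pi'=(1-p')(\mathbf q-\mathbf e)$. ∎

### A Finite-Sample Guarantee

Let $s(u,v)$ be the number of mutations shared by leaves $u$ and $v$. The Threshold Algorithm of [1] deletes edges of the complete graph on the leaves in increasing order of $s$ until the graph is disconnected, and then recurses on the components. The proof of [1, Theorem 1] shows that it returns $\mathcal T$ whenever $s(a,b)>\max(s(a,c),s(b,c))$ for every triplet $(a,b|c)$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $n$, $\ell$, $(q_j)$ and $\zeta\in(0,1)$. Give every character the rate $\beta e^{-\beta t}$, where $\beta=\max(1,\frac12\log(q/\ell))$. Then the Threshold Algorithm returns $\mathcal T$ with probability at least $1-\zeta$ if*

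$$k\ge C\Big(\frac1\ell+\frac{q}{\beta^2\ell^2}\Big)\log\frac n\zeta .$$

**Proof:** Fix a triplet and put $y=e^{-\beta d}$. Each character contributes $+1$, $-1$ or $0$ to $s(a,b)-s(a,c)$. Let $P_+$ and $P_-$ be the probabilities of the first two values. By (1),

$$\mu:=P_+-P_-=S\theta\,[\,1-q+q(1-p)(1-p')\,].$$

The integrated rate is less than 1, so $S(1-p)$ and $1-p'$ are at least $e^{-1}$. Hence $\mu\ge e^{-2}\theta$. Since $\beta\ell\le1$, we have $\theta\ge\beta\ell y/4$, and thus $\mu\ge\beta\ell y/30$. A contribution of $-1$ requires $a$ and $c$ to acquire the same state independently after depth $d$, so $P_-\le p^2q\le y^2q$.

The Chernoff bound gives

$$\Pr[s(a,b)\le s(a,c)]\le\big(1-(\sqrt{P_+}-\sqrt{P_-})^2\big)^k\le\exp\Big(-\frac{k\mu^2}{4P_+}\Big),$$

and

$$\frac{4P_+}{\mu^2}=\frac4\mu+\frac{4P_-}{\mu^2}\le\frac{120e^\beta}{\beta\ell}+\frac{3600q}{\beta^2\ell^2}.$$

If $\beta=1$, the first term is $O(1/\ell)$. Otherwise $e^\beta/(\beta\ell)\le e^{2\beta}/(\beta^2\ell)=q/(\beta^2\ell^2)$. A union bound over at most $n^3$ ordered triplets completes the proof. ∎

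## Optimal Designs with an Oracle-based Algorithm

### Defining a Weighted Triplets Oracle

To reach the sharp constant, we weight a shared indel by the affinity of its site and by its rarity:

$$\sigma(u,v)=\sum_{i=1}^kg_i\,K(\chi_i(u),\chi_i(v)),\qquad K(j,j')=\begin{cases}1/q_j&\text{if }j=j'\ne0,\\0&\text{otherwise.}\end{cases}$$

Weights based on indel frequencies are also used in practice [7]. Given three leaves, our oracle finds the pair with the largest $\sigma$ and names the third leaf as the outgroup.

We supply this oracle to the algorithm of Pearl and Tarsi [8]; see [9, Section 4]. That algorithm is deterministic and runs in polynomial time. Given correct answers, it recovers any rooted binary tree from $O(n\log n)$ adaptive outgroup queries.

For a triplet $(a,b|c)$ and $\gamma\ge0$, define

$$X_i=K(\chi_i(a),\chi_i(b))-K(\chi_i(a),\chi_i(c)),\qquad G_i(\gamma)=1-Ee^{-\gamma X_i}.$$

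We call $G_i$ the *gain* of character $i$. Let $Q=1/\min_jq_j$.

**Lemma 2** (proof in the appendix). *If $\gamma Q\le\eta$, the gain of a character satisfies*

$$G(\gamma)\ge S\big[(1-\eta)\,\gamma\theta\,(m-1+(1-p)^2)-(1+2\eta)\,\gamma^2p^2(m-p)\big].\tag{2}$$

*For every $\gamma\ge0$,*

$$G(\gamma)\ge-S\gamma^2Q^2e^{\gamma Q}.\tag{3}$$

**Lemma 3.** *Suppose that for each triplet there is $\tau>0$ with $\sum_iG_i(\tau g_i)\ge(1+\varepsilon)\log n$. Then the algorithm returns $\mathcal T$ with probability $1-O(n^{-\varepsilon}\log n)$.*

**Proof:** By Markov's inequality,

$$\Pr[\sigma(a,b)\le\sigma(a,c)]\le\prod_i(1-G_i(\tau g_i))\le n^{-1-\varepsilon}.$$

The same holds with $a$ and $b$ exchanged. Consider the $O(n\log n)$ queries made when all answers are correct. They depend on $\mathcal T$ but not on the data. If our oracle answers all of them correctly, the algorithm follows the same run and returns $\mathcal T$. Take a union bound over these queries. ∎

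Note that $\tau$ appears only in the analysis, so it may depend on the unknown depth of the triplet.

### Sufficient Conditions

**Theorem 2.** *Fix $\varepsilon>0$. With the algorithm above:*

1. *If $R\to\infty$ and $\ell L_1\to0$, then $(1+\varepsilon)\,4\log n/(\Gamma\ell^2)$ characters suffice for $\mathcal D(A,R)$.*
2. *There is $c_0>0$, depending on $\varepsilon$ and $(q_j)$, with the following property. If $L_1\to\infty$ and $\ell L_1\le c_0$, then $(1+\varepsilon)\,4\log n/((m-1)L_1\ell^2)$ characters suffice for $\mathcal D(A,R)$, using an increasing schedule.*
3. *At the constant rate 2, $(1+\varepsilon)\,4e^2\log n/(27(m-9/8)\ell^2)$ characters suffice.*

**Proof of parts 1 and 2:** For part 1, it is enough to show that every subsequence has a further subsequence along which the claim holds. We may therefore assume $(m-1)L_1/\Gamma\to\alpha\in[0,1]$. For part 2, set $\alpha=1$.

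*The design.* Put $\nu=(1+\sqrt\eta)\log n$ and

$$\beta_1=\frac{(1-\eta)L_1}{\alpha},\qquad\beta_2=\frac{(1-\eta)L_2}{1-\alpha},\qquad f(t)=\begin{cases}\beta_1e^{-\beta_1(\alpha-t)}&t<\alpha,\\ \beta_2e^{-\beta_2(t-\alpha)}&t\ge\alpha.\end{cases}$$

There are two groups of characters.

- The *ramp* group has one character for each affinity $\eta e^{j/D}\le e^{\beta_1\alpha}/\eta$, with $j=0,1,\dots$, where $D=4\nu/((m-1)\beta_1^2\ell^2)$.
- The *tail* group has $\lceil4\nu/(m\beta_2^2\ell^2)\rceil$ characters, each of affinity $\eta$.

If $\alpha=0$, use only the tail group and the decaying formula for $f$. If $\alpha=1$, use only the ramp group and the increasing formula.

When $\alpha>0$, we have $L_1\to\infty$ and $D\to\infty$. The affinities then span a factor of at most $e^{(1-\eta)L_1}/\eta^2\le A$. The two phases of the schedule span factors $e^{(1-\eta)L_1}$ and $e^{(1-\eta)L_2}$. If both are present, then $L_1\asymp L_2^2$ and $\beta_1/\beta_2\asymp L_2\to\infty$, so the whole schedule spans

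$$\max\big(e^{(1-\eta)L_1},\ (\beta_1/\beta_2)e^{(1-\eta)L_2}\big)\le R .$$

Thus the design lies in $\mathcal D(A,R)$. In part 1, the number of characters is

$$(1+o(1))\frac{4\nu}{\Gamma\ell^2}\Big(\frac{\alpha}{1-\eta}+\frac{1-\alpha}{(1-\eta)^2}\Big).$$

In part 2 the same expression holds with $(m-1)L_1$ in place of $\Gamma$. Both are within the stated budgets for small $\eta$. By Lemma 3, it remains to obtain total gain $(1-O(\eta))\nu$ for every triplet.

*Case $d+\ell\le\alpha$.* Put $y=e^{-\beta_1(\alpha-d)}$ and $\tau=\beta_1\ell y/2$. For a character of affinity $g$, let $x=gy$ and $\gamma=\tau g=\beta_1\ell x/2$. We have $F(d)=y-e^{-\beta_1\alpha}$ and $F(d+\ell)-F(d)\ge\beta_1\ell y$. Therefore

$$e^{-x}\le S\le e^{1/\eta}e^{-x},\qquad\theta\ge1-e^{-2\gamma}\ge2\gamma(1-\gamma).$$

Let $x_0=2\eta/(Q\beta_1\ell)$. Since $m\ge2$, we have $p^2(m-p)\le m-1$. For $x\le x_0$, inequality (2) then gives

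$$G\ge(1-6\eta)(m-1)\frac{\beta_1^2\ell^2}{4}\,x^2e^{-x}\ge0 .$$

Once $\beta_1\ell$ is small in terms of $\eta$, this covers all characters with $x\le1/\eta$, including the tail group. The values of $\log x$ in the ramp group form a grid of spacing $1/D$ covering $[\log\eta,\log(1/\eta)]$, up to one step. These characters have total gain at least

$$(1-6\eta)\,\nu\Big(\int_\eta^{1/\eta}xe^{-x}dx-o(1)\Big)=(1-O(\eta))\nu .$$

For $x>x_0$, use (3) and $\gamma Q\le x/2$. The total loss from these characters is at most $O_\eta(\nu)\int_{x_0/2}^\infty xe^{-x/2}dx$. This is at most $\eta\nu$ once $\beta_1\ell$ is below a constant depending on $\eta$ and $(q_j)$. When $\alpha=1$ there is no other case, so part 2 is proved.

*Case $d+\ell>\alpha$.* Here $\alpha<1$. Put $y=\min(1,e^{-\beta_2(d-\alpha)})$, which is at least $\ell^{1-\eta}$. Then

$$F(d+\ell)-F(d)\ge(1-o(1))\beta_2\ell y,\qquad F(1)-F(d)\le(1+o(1))y,\qquad F(d)\le2 .$$

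For $d\ge\alpha$ these follow by integration. For $\alpha-\ell<d<\alpha$ we also use $\beta_1e^{-\beta_1\ell}\ge\beta_2$ and $\beta_1\ell\to0$.

Take $\tau=\beta_2\ell/(2\eta^2y)$. Since $\beta_2$ grows at most logarithmically in $1/\ell$, we have $\tau\le\ell^{\eta/2}$. A tail character has $\gamma=\tau\eta\to0$, $S\ge e^{-2\eta}$ and $p\le(1+o(1))\eta y$. Moreover,

$$\gamma\theta\ge(1-o(1))\frac{\beta_2^2\ell^2}{2},\qquad\gamma^2p^2\le(1+o(1))\frac{\beta_2^2\ell^2}{4}.$$

By (2), its gain is at least $(1-O(\eta))m\beta_2^2\ell^2/4$. So the tail group contributes at least $(1-O(\eta))\nu$.

If there is also a ramp group, then $F(d)\ge e^{-\beta_1\ell}-e^{-\beta_1\alpha}\ge1/2$. A ramp character therefore has $S\le e^{-g/2}$. It also has $p\le2gy$, and so $\gamma p\le\beta_2\ell g^2/\eta^2$.

- If $\gamma Q\le\eta$, then (2) gives $G\ge-O_\eta(\beta_2^2\ell^2g^4e^{-g/2})$.
- Otherwise $g>\eta\ell^{-\eta/2}/Q$. Since $\gamma Q\le g/8$, inequality (3) gives $G\ge-e^{-g/4}\ge-\ell^2e^{-g/8}$.

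In both cases $G\ge-O_\eta(\beta_2^2\ell^2e^{-g/8})$. The sum of $e^{-g/8}$ over the ramp group is $O_\eta(D)$. The total loss is thus $O_\eta(\nu\beta_2^2/\beta_1^2)=o(\nu)$, which proves part 1.

**Proof of part 3:** Take $g_i=1$ and $f=2$, so that $S=e^{-2}/(1-p)$ and $\theta\ge\theta_0:=1-e^{-2\ell}$. Let $\bar p=\max(p,1/3)$ and $\tau=\theta_0/(2\bar p^2)$. By (2),

$$G\ge\frac{e^{-2}\theta_0^2}{4(1-p)\bar p^2}\big[m-1+2(1-p)^2-(1-p)-O(\eta)\big].$$

The bracket is at least $m-9/8-O(\eta)$, and $(1-p)\bar p^2\le4/27$. Hence $G\ge(1-O(\eta))\,27(m-9/8)\ell^2/(4e^2)$, and Lemma 3 applies. ∎

## Lower Bounds for Arbitrary Designs

We first show that one poorly recorded time interval defeats every algorithm. We then show that every design has such an interval.

### The Information in a Window

A *window* is an interval $[d,d+\ell]$. In the setting of Lemma 1, take $d'=d+\ell$. Let $P$ be the law of the three leaf states under $P'$, and let $\tilde P$ be the law with $b$ and $c$ exchanged. Define

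$$\rho=\sum\sqrt{P\tilde P},\qquad w=\frac{1-\rho}{\rho},\qquad z=\frac{\theta}{p-\theta}.$$

The *information* of the window is $W=\sum_iS_iw_i$, where the subscript indicates the character.

**Lemma 4** (proof in the appendix). *We have $w\le m$, $\ w\le2(m+1)\theta$, and*

$$w\le\tfrac14\big(m-1+(1-p')^2\big)\,z^2(1+z)^2.\tag{4}$$

**Lemma 5.** *Fix $\varepsilon\in(0,1)$. Suppose a window with $\ell\lceil\log_2n\rceil\le d\le1-2\ell$ has $W\le(1-\varepsilon)\log n$. Then for every algorithm there is a tree that it recovers with probability $o(1)$, uniformly over designs.*

**Proof:** Let $N=\lfloor n/3\rfloor$. Take a balanced binary tree with $N+(n-3N)$ tips, branching at depths $0,\ell,2\ell,\dots$. Extend $N$ tips to depth $d$ and the others to depth 1. Below each of the $N$ nodes $v$ at depth $d$, attach three leaves with a cherry at depth $d+\ell$. Choose their topology to be $(a_v,b_v|c_v)$ or $(a_v,c_v|b_v)$ by independent fair coins. All edges have length at least $\ell$, and recovering the tree determines every coin.

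Reveal all states at these $N$ nodes to the algorithm. These states and the extra leaves are independent of the coins. Given them, the $N$ testing problems are independent. The optimal conditional success probability is therefore $\prod_v(1-e_v)$, where $e_v$ is the Bayes error at $v$.

Let $U_v$ be the set of characters unmutated at $v$, and let $W_v=\sum_{i\in U_v}w_i$. The other characters say nothing about the coin at $v$. Let $\mathbb M$ be the product over $i\in U_v$ of the laws $\sqrt{P_i\tilde P_i}/\rho_i$, and let $Z=\sum_{i\in U_v}\log(P_i/\tilde P_i)$. Under $\mathbb M$ the summands are independent. They have mean zero, because exchanging $b$ and $c$ negates them. The inequality $\sqrt{uu'}\log^2(u/u')\le4(\sqrt u-\sqrt{u'})^2$ then gives $E_{\mathbb M}Z^2\le8W_v$. Since $\rho_i=1/(1+w_i)\ge e^{-w_i}$, Jensen's inequality yields

$$e_v=\tfrac12\Big(\prod_{i\in U_v}\rho_i\Big)E_{\mathbb M}e^{-|Z|/2}\ge\tfrac12\exp\big(-W_v-\sqrt{2W_v}\big).$$

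The random variable $W_v$ has mean $W$ and variance at most $mW$. By Chebyshev's inequality, it exceeds $(1-\varepsilon/2)\log n$ with probability at most $4m/(\varepsilon^2\log n)$. By Markov's inequality, with probability $1-o(1)$ at least $N/2$ nodes have $W_v\le(1-\varepsilon/2)\log n$. Each of them has $e_v\ge n^{-1+\varepsilon/3}$. The average success probability is thus at most $o(1)+(1-n^{-1+\varepsilon/3})^{N/2}=o(1)$. ∎

We will use Lemma 4 in two ways. First, $S\theta$ is the probability that a character mutates during the window on a given lineage. For any family $\mathcal C$ of non-overlapping windows, therefore,

$$\sum_{\mathcal C}W\le2(m+1)\sum_i\Pr[\text{character }i\text{ mutates during }\mathcal C\text{ on a given lineage}].\tag{5}$$

Second, rescale the schedule and affinities so that $F(1)=1$. For a window, write $F_0=F(d)$, $F_1=F(d+\ell)$, $\Delta=F_1-F_0$ and $H_j=1-F_j$. A character of affinity $g$ has $S=e^{-gF_0}$, $1-p'=e^{-gH_1}$ and

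$$z=\frac{e^{g\Delta}-1}{1-e^{-gH_1}}\le\frac{g\Delta e^{g\Delta}}{1-e^{-gH_1}},\qquad1+z=e^{g\Delta}\,\frac{1-e^{-gH_0}}{1-e^{-gH_1}}\le e^{g\Delta}\frac{H_0}{H_1}.$$

Substituting in (4) gives

$$Sw\le\frac{m-1+e^{-2gH_1}}{4}\Big(\frac{H_0}{H_1}\Big)^2\Big(\frac{g\Delta}{1-e^{-gH_1}}\Big)^2e^{-g(F_0-4\Delta)}.\tag{6}$$

Using $1-e^{-x}\ge xe^{-x/2}$, we also obtain

$$Sw\le\frac m4\Big(\frac{H_0}{H_1}\Big)^2\Big(\frac{\Delta}{H_1}\Big)^2e^{-g(F_0-H_1-4\Delta)}.\tag{7}$$

### Every Design Has a Poor Window

The idea is to bound the sum of $\sqrt W$ over consecutive windows. This sum is a statistical length, similar to the thermodynamic length used to optimize protocols in physics [10].

**Theorem 3.** *Fix $\varepsilon>0$, and suppose $R\to\infty$ and $\ell L_1\to0$. Then $(1-\varepsilon)\,4\log n/(\Gamma\ell^2)$ characters fail for $\mathcal D(A,R)$. If $L_1\to\infty$ and schedules must be nondecreasing, the same holds with $\Gamma$ replaced by $(m-1)L_1$.*

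**Proof:** Place $\lfloor(1-2\eta)/\ell\rfloor$ consecutive windows in $[\eta,1-\eta]$. Since $\ell\log n\to0$, all of them meet the depth condition of Lemma 5. It suffices to find one with

$$W\le(1+O(\eta))\,k\ell^2\Gamma/4.\tag{8}$$

We may assume that every window has $W\ge k\ell^2\Gamma/4$. Note that $\Gamma\to\infty$.

*Step 1: Discarding $o(1/\ell)$ windows.* Suppose each character mutates during a family $\mathcal C$ with probability at most $\ell$. Then (5) gives $|\mathcal C|\le8(m+1)/(\ell\Gamma)=o(1/\ell)$. This applies to each of the three families defined by

$$F_1\le\ell/g_{\max},\qquad F_0\ge\log(1/\ell)/g_{\min},\qquad H_0\le\ell .$$

For the third, the mutation probability is at most $g\ell e^{-g/2}\le\ell$. Discard these families. Also discard the at most four windows for which $(F_0,F_1)$ contains $\ell/g_{\max}$, $\log(1/\ell)/g_{\min}$, $1-\ell$ or $3/4$.

Call a remaining window *early* if $F_1\le3/4$ and *late* if $F_0\ge3/4$. Since $f\ge1/R$, all windows have $F_0,H_1\ge\eta/R$. Telescoping gives

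$$\sum_{\text{early}}\log\frac{F_1}{F_0}\le\log\min\Big(\frac R\eta,\frac{A\log(1/\ell)}{\ell}\Big),\qquad\sum_{\text{late}}\log\frac{H_0}{H_1}\le L_2+\log\frac1\eta.\tag{9}$$

Both sums are $o(1/\ell)$. We may thus discard the windows whose term in (9) exceeds $\eta$. This leaves $(1-2\eta-o(1))/\ell$ windows.

Define $\kappa=\frac1k\sum_ie^{-g_i/4}\in[0,1]$. It measures how much of the recorder is held back for late windows.

*Step 2: Late windows.* Here $u=\log(H_0/H_1)\le\eta$. Hence $\Delta\le\eta/4$, $\ \Delta/H_1\le e^\eta u$ and $F_0-H_1-4\Delta\ge1/4$. By (7), $\sqrt{W/k}\le\frac12e^{2\eta}\sqrt{m\kappa}\,u$. With (9), this gives

$$\sum_{\text{late}}\sqrt{W/k}\le\frac{1+O(\eta)}2\sqrt{\kappa m}\,L_2+O_\eta(1).\tag{10}$$

*Step 3: Early windows.* Here $\Delta\le\eta F_1$, $\ H_1\ge1/4$ and $H_0/H_1\le1+3\eta$. Also $F_0-4\Delta\ge\xi F_1$, where $\xi=1-5\eta$. There is a constant $C_m$ such that, for all $g>0$,

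$$\frac{g^2(m-1+e^{-g/2})}{(1-e^{-g/4})^2}\le(m-1)g^2(1-e^{-g/4})+C_m .$$

Indeed, the difference of the two functions of $g$ is continuous and has finite limits at $0$ and $\infty$. Define the decreasing function

$$\phi(x)=\Big(\frac1k\sum_i(1-e^{-g_i/4})\,g_i^2e^{-\xi g_ix}\Big)^{1/2}.$$

By (6), $\sqrt{W/k}\le\frac12(1+3\eta)\,\Delta\,\big(\sqrt{m-1}\,\phi(F_1)+\sqrt{C_m}\big)$. Since $\Delta\,\phi(F_1)\le\int_{F_0}^{F_1}\phi$,

$$\sum_{\text{early}}\sqrt{W/k}\le\frac{1+3\eta}2\sqrt{m-1}\int_{\eta/R}^1\phi(x)\,dx+O(1).$$

The range $x\le1/g_{\max}$ contributes at most 1 to the integral. For $x\ge2/(\xi g_{\min})$, the function $g\mapsto g^2e^{-\xi gx}$ decreases on $[g_{\min},\infty)$. There $\phi(x)\le g_{\min}e^{-\xi g_{\min}x/2}$, so this range contributes at most $2/\xi$.

The remaining range $I$, if nonempty, satisfies

$$\int_I\frac{dx}x\le\log\min(R/\eta,\,2A/\xi)\le L_1+\log(1/\eta).$$

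Direct integration gives $\int_0^\infty x\phi(x)^2dx=(1-\kappa)/\xi^2$. By the Cauchy–Schwarz inequality, $\int_I\phi\le\xi^{-1}\sqrt{(1-\kappa)(L_1+\log(1/\eta))}$. Therefore

$$\sum_{\text{early}}\sqrt{W/k}\le\frac{1+O(\eta)}2\sqrt{(1-\kappa)(m-1)L_1}+O_\eta(1).\tag{11}$$

*Step 4: Combining the two.* A second use of Cauchy–Schwarz gives

$$\sqrt{(1-\kappa)(m-1)L_1}+\sqrt{\kappa m}\,L_2\le\sqrt\Gamma .$$

So (10) and (11) add up to at most $(1+O(\eta))\sqrt\Gamma/2$. Dividing by the number of remaining windows proves (8).

If $f$ is nondecreasing, every window has $H_1\ge\eta$. The second sum in (9) is then at most $\log(1/\eta)$, and the same proof works with $L_2$ replaced by 0. ∎

### Restricted Designs and a Universal Bound

**Theorem 4.** *Fix $\varepsilon>0$.*

1. *For constant schedules, $(1-\varepsilon)\log n/(m\ell^2)$ characters fail.*
2. *For equal affinities and nondecreasing schedules, $(1-\varepsilon)\,4\log n/(9m\ell^2)$ characters fail.*
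3. *For $\mathcal D(\infty,\infty)$, $\log n/(5(m+1)\ell)$ characters fail.*

**Proof:** In each case we find a window to which Lemma 5 applies.

*Part 1.* Here $F(t)=t$. At $d=1/2+2\ell$ we have $F_0-H_1-4\Delta=\ell>0$. So (7) gives $W\le(1+O(\ell))\,km\ell^2$, whatever the affinities.

*Part 2.* Normalize so that $g_i=1$, instead of $F(1)=1$. Use consecutive windows $[t_j,t_{j+1}]$ in $[\eta,1-\eta]$, and let $\Delta_j=F(t_{j+1})-F(t_j)$. We may assume that each has $W\ge k\ell^2$. Since $W\le kmS$, the last window starts with $F\le\log(m/\ell^2)$. Hence only $O_\eta(\log(1/\ell))$ windows have $\Delta_j>\eta$, and we discard them.

Monotonicity of $f$ gives $F(1)-F(t_{j+1})\ge\Delta_j(1-t_{j+1})/\ell$. Since $1/(1-e^{-x})\le1+1/x$, each remaining window satisfies

$$z\le e^\eta u_j,\qquad\text{where}\quad u_j=\Delta_j+\frac{\ell}{1-t_{j+1}}\le2\eta .$$

The sequence $Y_j=\sqrt{e^{-F(t_j)}(1-t_j)}$ is decreasing and lies in $[0,1]$. On the remaining windows, $Y_j-Y_{j+1}=(1+O(\eta))Y_ju_j/2$. By (4),

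$$\sqrt{1-t_j}\,\sqrt{W/k}\le(1+O(\eta))\sqrt m\,(Y_j-Y_{j+1}).$$

The right sides sum to at most $(1+O(\eta))\sqrt m$, while $\sum_j\sqrt{1-t_j}=(2/3-O(\eta))/\ell$. So some window has $W\le(1+O(\eta))\,9km\ell^2/4$.

*Part 3.* Apply (5) to consecutive windows in $[1/4,3/4]$. One of them has $W\le(4+o(1))(m+1)k\ell$. ∎

**Proof of Corollaries 1–3:** Corollary 1 follows from Theorem 3 and parts 1 and 2 of Theorem 2. Corollary 2 is the case $A=1$, $R=\infty$. There $\alpha=0$, and the design has the common rate $\eta\beta e^{-\beta t}$ with $\beta=(1-\eta)\log(1/\ell)$. Corollary 3 collects parts 1 and 2 of Theorem 4 and part 3 of Theorem 2. ∎

**Proof of Corollary 4:** If $\liminf\ell L_1>0$, reduce both ranges to $e^{c_1/\ell}$ for a small constant $c_1>0$ and apply part 2 of Theorem 2. Otherwise $\ell L_1\to0$ along a subsequence. Enlarging $R$ to $\max(R,1/\ell)$ preserves this. Theorem 3 then applies with $\Gamma=o(1/\ell)$, so every constant multiple of $\log n/\ell$ fails along that subsequence. The last claim follows from part 3 of Theorem 4. ∎

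## Discussion

An increasing editing rate is a natural response to the depletion of unedited sites. When edges are short compared with the collision probability, however, the main obstacle is the homoplasy that occurs after an edge, and a decaying rate suppresses it. This gives the larger return on a limited dynamic range. For $R\le1/\ell$, decay saves a factor of order $\log^2R$ with identical sites. An increasing schedule saves at most order $\log R$, and only with a comparably wide spread of affinities. Varying the affinities improves the leading constant of the best design only when $\log\min(A,R)$ is at least of order $\log^2(1/\ell)$.

These conclusions have limits. The thresholds are asymptotic, concern worst-case trees, and hold the indel distribution fixed. Convergence may be slow, particularly when some $q_j$ are very small, and we have not run simulations. Theorem 1 holds at all sizes, but improves on a constant rate only when $\ell$ is well below $q$. The condition $\ell\log n\to0$ is needed only for the lower bounds. If instead $\ell\log_2n\to r<1$, placing the windows in $[r+\eta,1-\eta]$ proves Theorem 3 with its bound multiplied by $(1-r)^2$.

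Two extensions remain open. One is the sharp threshold with missing data, where heritable dropout can itself carry lineage information. The other is the best design for several independently controlled editors, whose rates need not have the product form $g_if(t)$.

## Additional Proofs

### Proof of Lemma 2

A character that mutates before depth $d$ has $X=0$, so $G(\gamma)=S(1-E'e^{-\gamma X})$. Write $K_{ab}=K(\chi(a),\chi(b))$, and similarly $K_{ac}$. By (1), $M(j,j)\ge\pi_j^2$ for $j\ge1$, and

$$\mu:=E'X=\sum_{j\ge1}\frac{M(j,j)-\pi_j^2}{q_j}=\theta\,[m-1+(1-p)(1-p')]\ge\theta\,[m-1+(1-p)^2].$$

Since $\pi_j=pq_j$,

$$E'K_{ac}^2=mp^2,\qquad E'K_{ab}^2\le mp^2+Q\mu,\qquad E'K_{ab}K_{ac}=\sum_{j\ge1}\frac{M(j,j)\pi_j}{q_j^2}\ge p^3 .$$

Thus $E'X^2\le2p^2(m-p)+Q\mu$. As $|X|\le Q$, Taylor's theorem gives

$$1-E'e^{-\gamma X}\ge\gamma\mu-\tfrac12\gamma^2e^{\gamma Q}E'X^2 .$$

Inequality (3) follows from $\mu\ge0$ and $E'X^2\le Q^2$. If $\gamma Q\le\eta$, then $e^{\gamma Q}\le1+2\eta$, and the right side is at least $(1-\eta)\gamma\mu-(1+2\eta)\gamma^2p^2(m-p)$. This gives (2). ∎

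### Proof of Lemma 4

The laws $P$ and $\tilde P$ agree on patterns with $\chi(b)=\chi(c)$. Hence $\rho\ge\sum_j\pi_j^2\ge1/(m+1)$, which gives $w\le m$. Both laws dominate $(1-\theta)^2\pi'^{\otimes3}$, the contribution of histories with no mutation in the window. So $1-\rho\le2\theta$, and $w\le2(m+1)\theta$.

For (4), let $\psi(j,j')=M(j,j')/(\pi_j\pi_{j'})$. With respect to $\pi^{\otimes3}$, the laws $P$ and $\tilde P$ have densities $\psi_{ab}=\psi(\chi(a),\chi(b))$ and $\psi_{ac}=\psi(\chi(a),\chi(c))$. Expectations below are under $\pi^{\otimes3}$.

We have $(1-\theta)\pi'_0=\pi_0$, and $(1-\theta)\pi'_j=(p-\theta)q_j=\pi_j/(1+z)$ for $j\ge1$. Since $M\ge(1-\theta)^2\pi'\pi'^T$ entrywise, it follows that $\psi\ge(1+z)^{-2}$. In particular $\rho\ge(1+z)^{-2}$.

Given $\chi(a)$, the two densities are independent and have mean 1. Therefore

$$1-\rho=\tfrac12E\big(\sqrt{\psi_{ab}}-\sqrt{\psi_{ac}}\big)^2\le\frac{(1+z)^2}8E(\psi_{ab}-\psi_{ac})^2=\frac{(1+z)^2}4E(\psi_{ab}-1)^2 .$$

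The last expectation is the squared Frobenius norm of $\Pi^{-1/2}(M-\pi\pi^T)\Pi^{-1/2}$, where $\Pi=\operatorname{diag}\pi$. By (1), this matrix is a sum of two terms.

- The first is $\theta/p$ times the orthogonal projection onto the complement of $\mathbf e$ and the entrywise square root $\sqrt{\mathbf q}$. This projection has rank $m-1$.
- The second is $\theta(1-p)(1-p')\mathbf v\mathbf v^T$, where $\mathbf v=\sqrt{\mathbf q}/\sqrt p-\mathbf e/\sqrt{1-p}$. This vector lies in the kernel of the projection, and $|\mathbf v|^2=1/(p(1-p))$.

Hence $E(\psi_{ab}-1)^2=(\theta/p)^2(m-1+(1-p')^2)$. Since $(1+z)\theta/p=z$,

$$1-\rho\le\tfrac14\big(m-1+(1-p')^2\big)z^2 .$$

Dividing by $\rho\ge(1+z)^{-2}$ proves (4). ∎
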